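# The Price of Polynomial Time in Evaluating All Policies of a Tabular MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of evaluating every deterministic policy of a tabular episodic MDP to accuracy $\epsilon$. The CAESAR algorithm of Chen, Pacchiano and Paschalidis does this with a number of episodes governed by the value $C$ of a $\chi^2$ sampling design. Its sample cost is polynomial although there are $A^{SH}$ policies, but its design problem ranges over all of them. We ask how many more episodes are needed when the running time must also be polynomial. We give a polynomial-time algorithm that pays an extra factor $\sqrt S$, where $S$ is the number of states. Under the Dense versus Random conjecture, no polynomial-time algorithm pays a smaller power of $S$. Under a worst-case assumption weaker than the randomized Exponential Time Hypothesis, none pays a power below $1/3$. Both lower bounds hold with two actions, known rewards and constant confidence, and both allow arbitrary polynomial factors in the horizon.

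## 1. Introduction

Policy evaluation asks for the expected total reward of a policy in an unknown environment. With many policies, one episode can inform several estimates, so the cost should depend on how much the policies overlap.

Chen et al. (2025) make this precise. Their algorithm CAESAR estimates visitation distributions coarsely, chooses a sampling distribution, and reweights the resulting data. For $K$ policies its leading sample complexity is

$$
\tilde O\!\left(\frac{H^4\,C\,\log (K/\delta)}{\epsilon^2}\right),\qquad C=\sum_{h=1}^H C_h,\qquad C_h=\min_{\mu}\max_{\pi}\sum_{s,a}\frac{d^\pi_h(s,a)^2}{\mu_h(s,a)}. \tag{1}
$$

Here $d^\pi$ is the visitation distribution of a target policy and $\mu$ ranges over mixtures of the targets. They also treat the class of all deterministic policies, for which their procedure MARCH produces all the coarse estimates from polynomially many episodes. They point out that their bound can be calculated from the coarse estimates, so the learner knows how much data it needs.

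For this class, the sample size is polynomial, the coarse estimates have a polynomial-size description, and any one policy can be evaluated quickly. What remains exponential is the maximum in (1). This raises the question we study:

> *If all deterministic policies must be evaluated in polynomial time, how close to (1) can the sample complexity be?*

Showing that one optimization problem is hard would not answer it, since another algorithm might avoid that problem. We therefore prove lower bounds for arbitrary algorithms, in two steps.

1. A correct evaluator cannot stop early if some policy concentrates its visitations on a small set of states. Its stopping time therefore reveals whether such a policy exists.
2. Detecting such a policy is computationally hard, even approximately and even when the transitions are known.

Our contributions are as follows.

- We show that the price of polynomial time is a factor $\sqrt S$. This factor is achievable, and its exponent is optimal under the Dense versus Random conjecture (Theorem 4.9).
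- We prove a lower bound with exponent $1/3$ under a worst-case assumption on 3SAT. The proof builds a projection game from scratch and uses no PCP theorem (Appendix B).
- Under the same conjecture as in the first item, efficient evaluators must pay for coverability, an $L_\infty$ measure of overlap. No smaller power of it suffices, even together with an arbitrary power of $C$ (Corollary 4.10).
- We prove polynomial-factor hardness for approximating $C$ and for finding a near-optimal sampling distribution (Section 5.2).

## 2. Related Work

Multiple-policy evaluation is studied by Dann et al. (2023), Chen et al. (2025), Russo and Pacchiano (2025) and, for linear bandits, Dragazis et al. (2026). Uniform evaluation of all policies appears in Yin et al. (2021), and is closely related to reward-free exploration (Jin et al., 2020; Ridel and Cohen, 2026). The worst-case rate $\mathrm{poly}(H)S^2A/\epsilon^2$ is attained in polynomial time. The gap we prove concerns instance-dependent guarantees.

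The design (1) also occurs in PEDEL (Wagenmaker and Jamieson, 2022), an algorithm for policy identification. The closest earlier question is that of Al-Marjani et al. (2023). They ask whether instance-optimal identification can be efficient, and remark that computing the design objective seems to require enumerating policies. Kone and Jamieson (2026) continue that line of work. We study evaluation at constant confidence and determine the size of the loss.

Kane et al. (2022) prove a computational–statistical gap for reinforcement learning with linear function approximation, using exponentially many states. Our MDPs are explicit tables, in which planning is easy. Brieden (2002) proves inapproximability of Euclidean norm maximization over general polytopes. We need polynomial factors for the special polytopes formed by visitation distributions. We know of no earlier computational lower bound for tabular policy evaluation.

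Several of our tools are borrowed. The upper bound combines the policy cover of Jin et al. (2020) with a potential argument familiar from work on coverability and reward-agnostic exploration (Xie et al., 2023; Amortila et al., 2024; Li et al., 2023). The main novelty lies in the lower bounds. There we use self-composition to amplify a gap (as in Karger et al., 1997) and the perturbations of Paninski (2008). The 3SAT gadget draws on the consistency graphs of Raz and Safra (1997) and Dinur and Manurangsi (2018), and on the idea of bounding the common neighbors of non-adjacent vertices (Fox et al., 2020).

## 3. Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, use natural logarithms unless indicated, and set $0/0=0$.

**Reinforcement learning framework.** An MDP has horizon $H$, at most $S$ states per layer, $A\ge2$ actions and a fixed initial state. A random initial state can be modeled by one extra layer. The transitions $P$ are unknown, and the rewards $r_h(s,a)\in[0,1]$ are known.

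Let $\Pi$ be the set of deterministic Markov policies, and let $K=A^{SH}$. For a triple $x=(h,s,a)$, let $d^\pi(x)$ be the probability that $\pi$ visits $x$. The value of $\pi$ is $V^\pi=\sum_x d^\pi(x)r(x)$. We use the standard fact that the visitation distribution of any policy is that of a mixture of policies in $\Pi$.

From now on $C_h$ and $C$ are given by (1) with target class $\Pi$. The *coverability* of the MDP is

$$
W=\sum_x d^{\max}(x),\qquad d^{\max}(x)=\max_{\pi}d^\pi(x).
$$

**Problem setup.** An *evaluator* receives $S,A,H,r$, an accuracy $\epsilon\le1$ and a confidence parameter $\delta\le1/2$. It plays episodes adaptively, stops, and returns a function $\hat V:\Pi\to\mathbb R$. It is *efficient* if its running time through episode $n$, including the decision to stop, is polynomial in the input length, $S,A,H,1/\epsilon$ and $n$. Our algorithm returns a model, from which each $\hat V^\pi$ is quickly computed. Our lower bounds allow unlimited computation after stopping.

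**Definition 3.1.** An evaluator has *overhead exponent* $c$ if there are polynomials $p_1,p_2$ and a constant $\gamma>0$ for which the following holds. On every MDP, with probability at least $1-\delta$, it achieves $\max_{\pi\in\Pi}|\hat V^\pi-V^\pi|\le\epsilon$ and uses at most

$$
S^{c}\,C\cdot p_1\!\left(A,H,\log\tfrac{S}{\epsilon\delta}\right)\frac{\log(K/\delta)}{\epsilon^2}\;+\;\frac{p_2\!\left(S,A,H,\log\frac1{\epsilon\delta}\right)}{\epsilon^{2-\gamma}} \tag{2}
$$

episodes.

The bound (1) corresponds to $c=0$.

**Hardness assumptions.** Each lower bound uses one of two assumptions.

**Assumption DvR (Dense versus Random).** Let $\alpha\in(0,1)$, let $\beta<\alpha$ be close enough to $\alpha$, and let $k=\lfloor\sqrt n\rfloor$. No randomized polynomial-time algorithm does both of the following with probability $1-o(1)$:

- accept any given $n$-vertex graph that has a $k$-vertex subgraph of average degree at least $k^\beta$;
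- reject the random graph $G(n,n^{\alpha-1})$.

This conjecture originates in Bhaskara et al. (2010) and Chlamtáč et al. (2012). It is the case $k=\lfloor\sqrt n\rfloor$ of Conjecture 1.4 in Chlamtáč et al. (2017), stated for randomized algorithms.

**Assumption SAT.** There is no constant $\kappa>0$ such that 3SAT with $n$ clauses has a bounded-error randomized algorithm running in time $2^{O(n^{1-\kappa})}$.

Unlike the Exponential Time Hypothesis, this permits $2^{o(n)}$-time algorithms. See Brunner et al. (2026) for hypotheses of this strength.

## 4. Main Results and Algorithm

We first present the algorithm. We then reduce a problem about concentrated policies to evaluation, and show that this problem is hard. Section 4.5 combines the pieces. The proofs are in the appendices.

### 4.1 Sampling by coverability

Coverability can be computed by dynamic programming, and it approximates the design value.

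**Lemma 4.1.** Every MDP satisfies $C\le W\le\sqrt S\,C$.

Set $T=2SAH$, $\tau=1/(4T^3)$ and $\zeta=\min\{\tau,\epsilon/(HT)\}$. Call a triple $x$ *significant* if $d^{\max}(x)\ge\zeta$. We use two results of Jin et al. (2020). Both run in polynomial time, and we take each to fail with probability at most $\delta/4$.

- **Cover** (their Theorem 3.3). With $\mathrm{poly}(S,A,H,\log\frac1{\zeta\delta})/\zeta$ episodes, one obtains a mixture whose visitation distribution $\nu$ satisfies $\nu(x)\ge d^{\max}(x)/T$ for every significant $x$.
- **Rough model** (their Lemma 3.6, with indicator rewards). With $\mathrm{poly}(S,A,H,1/\tau,\log\frac1\delta)$ episodes, one obtains a model $\tilde P$ whose visitations satisfy $|\tilde d^\pi(x)-d^\pi(x)|\le\tau$ for all $\pi$ and $x$.

> **Algorithm 1**
>
> 1. Compute the cover and the rough model. Let $w(x)=\max_\pi\tilde d^\pi(x)$ and $\mathcal B=\{x:w(x)\ge T^{-2}\}$.
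> 2. Set $m_0=w$. For $i=1,\dots,T$, plan in $\tilde P$ to find $\pi_i$ maximizing $\sum_{x\in\mathcal B}\tilde d^\pi(x)w(x)/m_{i-1}(x)$, and set $m_i=m_{i-1}+\tilde d^{\pi_i}$.
> 3. Let $\rho$ be the uniform mixture of $\pi_1,\dots,\pi_T$, and let $\bar U=2\log(1+T)\sum_{x\in\mathcal B}w(x)$.
> 4. For a large absolute constant $c_0$, set
> $$n=\left\lceil c_0\left(\frac{H^2(\bar U+1)\log(K/\delta)}{\epsilon^2}+\frac{T\log(T/\delta)}{\zeta}\right)\right\rceil.$$
> 5. For each $h$, play $n$ fresh episodes of the equal mixture of $\rho$ and the cover. Let $\hat P_h$ be their empirical transition kernel at step $h$, with a fixed default at unvisited pairs. Return $\hat P$.

**Proposition 4.2.** Algorithm 1 is efficient. With probability at least $1-\delta$, every $\pi\in\Pi$ has value in $\hat P$ within $\epsilon$ of $V^\pi$. The number of episodes is

$$
O\!\left(\frac{H^3\,W\log(SAH)\log(K/\delta)}{\epsilon^2}\right)+\frac{\mathrm{poly}(S,A,H,\log\frac1{\epsilon\delta})}{\epsilon}.
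$$

If Steps 2 and 3 are replaced by an exponential-time optimization, the first term becomes $O(H^4C\log(K/\delta)/\epsilon^2)$.

### 4.2 Concentrated policies

**Definition 4.3.** A *gadget* $G$ is an explicitly given layered MDP with one initial state, two actions, rational transition probabilities and no rewards. The $N\ge2$ states of its last layer are its *outputs*. If $p^\pi$ denotes the output distribution of $\pi$, the *concentration* of $G$ is

$$
\chi(G)=N\max_{\pi\in\Pi}\|p^\pi\|_2^2 .
$$

For constants $1\ge a>b>0$, the problem $\mathrm{Gap}(a,b)$ is to distinguish $\chi(G)\ge N^a$ from $\chi(G)\le N^b$.

We describe gadgets using choices among many options and paths of unequal length. Binary trees and padding put them in the required form with a polynomial increase in size.

The gap is measured in the number of outputs, which may be far smaller than the gadget. The next lemma makes the outputs dominate the size while preserving the exponents.

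**Lemma 4.4.** Let $G$ have description length $z$, $N$ outputs and concentration $\chi$. There is a number $Z$ with $z\le Z\le\mathrm{poly}(z)$ such that the following holds for every $t\ge1$. With $R=N^t$, one can construct in time $\mathrm{poly}(z,R)$ a gadget $G'$ with these properties.

1. It has output set $\mathbb Z_N^t$, at most $tZ$ layers, and at most $ZR$ states per layer.
2. $\chi(G')=\chi^t$, and the set $\{p^\pi:\pi\in\Pi\}$ is closed under translations.
3. For every layer $h$, some mixture has a state distribution $\mu_h$ with $\max_\pi\sum_s d^\pi_h(s)^2/\mu_h(s)\le Z\chi^t$.

### 4.3 The stopping time reveals concentration

Given $G'$, a number $\sigma\in(0,1/2]$ and signs $\xi\in\{\pm1\}^{\mathbb Z_N^t\times[R]}$, we define an MDP $M_\xi$ by adding one layer. From output $\omega$, either action leads to the state $(y,\pm)$, where $y\in[R]$, with probability

$$
\frac{1\pm\sigma\xi_{\omega y}}{2R}.
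$$

In the new layer, one action pays $1$ and the other pays $0$. All other rewards are zero.

A policy that spreads over many outputs averages the signs away. A concentrated policy does not, and its value cannot be estimated until the signs are partly learned.

**Lemma 4.5.** Suppose some policy in $\Pi$ has an output distribution $p$ with $\sigma\|p\|_2\ge23\epsilon$. Run any algorithm on $M_\xi$ with $\xi$ uniformly random. With probability at least $1/256$, it either uses more than $R^2/(4\sigma^2)$ episodes or errs by more than $\epsilon$ on some policy.

This bound has order $R\,\chi(G')/\epsilon^2$ when $\sigma\|p\|_2\asymp\epsilon$ for the most concentrated $p$. The factor $R$ matches the factor $\log K$ in (1), up to powers of $tZ$. This is why the reduction works at constant confidence.

**Proposition 4.6.** If an efficient evaluator has overhead exponent $c<a-b$, then $\mathrm{Gap}(a,b)$ can be solved in randomized polynomial time.

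### 4.4 Two hard gadgets

The first gadget is a controlled walk on a graph. At each vertex the policy selects up to $\ell$ neighbors, and the walk moves to a random one. A subgraph of minimum degree $\ell$ lets the policy stay inside it indefinitely, so probability accumulates there. In a random graph, no small set can retain probability in this way.

**Lemma 4.7.** For every $\eta\in(0,1)$ there is $\alpha\in(0,1)$ such that the following holds for all $\beta<\alpha$ close enough to $\alpha$. A polynomial-time map sends each $n$-vertex graph to a gadget $G$ with $n$ outputs, and:

- $\chi(G)\ge\sqrt n/4$ in the dense case of Assumption DvR;
- $\chi(G)\le n^\eta$ with probability $1-n^{-\omega(1)}$ in the random case.

The second gadget encodes a formula by polynomials. The policy labels a random curve in a finite plane. The output is a random point of the curve together with a hash of its label.

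**Lemma 4.8.** For every $\eta>0$ there is a randomized map, running in time $2^{O(n^{0.9}\log n)}$, from 3SAT formulas with $n$ clauses to gadgets with $N=\mathrm{poly}(n)$ outputs. With probability $1-o(1)$:

- $\chi(G)\ge N^{1/3}$ if the formula is satisfiable;
- $\chi(G)\le N^\eta$ if it is not.

### 4.5 Main results

**Theorem 4.9.** For the evaluation of all deterministic policies:

1. Overhead exponent $0$ is achievable in exponential time, and exponent $1/2$ is achievable by an efficient evaluator.
2. Under Assumption DvR, no efficient evaluator has overhead exponent $c<1/2$.
3. Under Assumption SAT, no efficient evaluator has overhead exponent $c<1/3$.

Parts 2 and 3 hold even for evaluators that are only required to work when $A=2$, $\delta=10^{-3}$ and $H\le S^{\eta}$, for any fixed $\eta>0$.

The same instances show that the dependence on coverability in Proposition 4.2 cannot be traded for a worse dependence on $C$.

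**Corollary 4.10.** Assume DvR, and fix $\lambda\in(0,1]$ and $j\ge0$. No efficient evaluator satisfies Definition 3.1 with $S^cC$ replaced by $W^{1-\lambda}C^{j}$.

## 5. Discussions

### 5.1 Comparison with existing results

Fix $A=2$ and a constant $\delta$, and suppress powers of $H$, logarithms and lower-order terms. The bounds compare as follows.

| Result | Episodes | Time |
|---|---|---|
| Jin et al. (2020) | $S^2/\epsilon^2$ | polynomial |
| Chen et al. (2025) | $SC/\epsilon^2$ | exponential |
| Proposition 4.2 | $SW/\epsilon^2\le S^{3/2}C/\epsilon^2$ | polynomial |
| Theorem 4.9, under DvR | $S^{3/2-\eta}C/\epsilon^2$ is impossible | polynomial |
| Theorem 4.9, under SAT | $S^{4/3-\eta}C/\epsilon^2$ is impossible | polynomial |

The loss occurs on MDPs with $C\le S^{\eta}$, where the policies overlap almost as much as possible. An efficient evaluator cannot verify this overlap, so it has to keep sampling. None of this affects CAESAR on an explicitly listed set of policies, where the design is a convex program of polynomial size.

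### 5.2 Computing the design

The gadgets also give direct hardness results for (1). In particular, the difficulty is not confined to deciding when to stop: a good sampling distribution is itself hard to find.

**Proposition 5.1.** Consider randomized polynomial-time algorithms that are given the MDP explicitly.

1. They cannot approximate $C$ within a factor $S^c$ for any $c<1/2$ under DvR, or for any $c<1/3$ under SAT.
2. Under DvR, for any $c<1/3$, they cannot find for a given layer $h$ a mixture whose objective in (1) is at most $S^cC_h$.

By Lemma 4.1, the exponent $1/2$ in part 1 is optimal.

## 6. Conclusion and Future Work

With unlimited computation, all policies of a tabular MDP can be evaluated at a cost governed by the $\chi^2$ design value. In polynomial time they can be evaluated at a cost governed by coverability. The two quantities differ by at most $\sqrt S$, and under Assumption DvR this exponent cannot be reduced.

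Three questions remain open. Under the worst-case assumption, we only place the optimal exponent in $[1/3,1/2]$. Our hard instances have growing horizon, and the exponent may be smaller at each fixed horizon. Finally, we do not know whether the exponent $1/3$ for finding a design is optimal.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

Fix a layer $h$. All sums below run over its triples, and $W_h=\sum_x d^{\max}(x)$.

Let $\mu$ maximize $\sum_x d^{\max}(x)\log\mu(x)$ over mixtures, omitting unreachable triples. The derivative at $\mu$ in the direction $d^\pi-\mu$ is nonpositive. Hence

$$
\sum_x\frac{d^\pi(x)^2}{\mu(x)}\le\sum_x\frac{d^{\max}(x)d^\pi(x)}{\mu(x)}\le W_h,
$$

so $C_h\le W_h$.

Now let $\mu^*$ attain $C_h$. Then $d^{\max}(x)^2\le C_h\mu^*(x)$ for every $x$, and Cauchy–Schwarz gives $W_h\le\sqrt{SAC_h}$. Consider a policy that plays, at every state of layer $h$, an action of least $\mu^*$-probability. It shows that

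$$
C_h\ge A\sum_s \frac{d_h^\pi(s)^2}{\mu_h^*(s)}\ge A.
$$

Thus $W_h\le\sqrt S\,C_h$. Summing over $h$ completes the proof. ∎

### A.2 Proof of Proposition 4.2

Assume that both guarantees of Jin et al. hold. There are at most $T/2$ triples, and every triple in $\mathcal B$ is significant. For a mixture $\rho$, let $\mu$ and $\tilde\mu$ be its visitation distributions under $P$ and $\tilde P$, and define

$$
U(\rho)=\max_\pi\sum_{x\in\mathcal B}\frac{\tilde d^\pi(x)^2}{\tilde\mu(x)+w(x)/T}.
$$

**The greedy mixture has $U(\rho)\le\bar U$.** For this mixture, $\tilde\mu+w/T=m_T/T$. The $m_i$ are nondecreasing, and $\tilde d^\pi\le w\le m_i$. Using $u\le2\log(1+u)$ on $[0,1]$, we get for every $\pi$

$$
T\sum_{\mathcal B}\frac{(\tilde d^\pi)^2}{m_T}
\le\sum_{i=1}^T\sum_{\mathcal B}\frac{\tilde d^{\pi}w}{m_{i-1}}
\le\sum_{i=1}^T\sum_{\mathcal B}\frac{\tilde d^{\pi_i}w}{m_{i-1}}
\le2\sum_{\mathcal B}w\log\frac{m_T}{m_0}\le\bar U .
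$$

Also $\sum_{\mathcal B} w\le W+1$, so $\bar U=O(W\log T)$.

**Passing to the true MDP.** On $\mathcal B$ we have $2\tau\le w/(2T)$, and so

$$
\mu+\nu\ge\tilde\mu+w/T-2\tau\ge\tfrac12(\tilde\mu+w/T).
$$

Moreover $(d^\pi)^2\le2(\tilde d^\pi)^2+2\tau^2$ and $w/T\ge T^{-3}$. The triples of $\mathcal B$ therefore contribute at most $4U(\rho)+1$ to the sum below. A significant triple outside $\mathcal B$ contributes at most $Td^\pi(x)\le T(T^{-2}+\tau)\le2/T$. Hence, for every $\pi$,

$$
\sum_{x\text{ significant}}\frac{d^\pi(x)^2}{\mu(x)+\nu(x)}\le4\bar U+2. \tag{3}
$$

**Estimation.** Let $n(x)$ be the number of transitions used for $\hat P(\cdot|x)$. By a Chernoff bound, with probability at least $1-\delta/4$, every significant $x$ has $n(x)\ge n(\mu(x)+\nu(x))/4$. Condition on such counts. Different layers use different episodes, so the recorded transitions are independent draws from the true kernels.

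Let $\hat V^\pi_h\in[0,H]$ be the value functions in $\hat P$. The value difference identity is

$$
\hat V^\pi-V^\pi=\sum_{x=(h,s,a)}d^\pi(x)\,\big\langle\hat P(\cdot|x)-P(\cdot|x),\,\hat V^\pi_{h+1}\big\rangle .
$$

Insignificant triples contribute at most $H\zeta T/2\le\epsilon/2$ in absolute value.

For the remaining terms, reveal the data from the last layer to the first. Then $\hat V^\pi_{h+1}$ is determined before layer $h$ is revealed. Each sample from $x$ contributes a martingale difference whose range has length at most $Hd^\pi(x)/n(x)$. Apply the Azuma–Hoeffding inequality, (3), and a union bound over $\Pi$. With probability at least $1-\delta/4$, the total is at most

$$
H\sqrt{\frac{2(4\bar U+2)\log(8K/\delta)}{n}}\le\frac\epsilon2
$$

in absolute value for all $\pi$.

Step 5 uses $Hn$ episodes, which gives the stated bound. Steps 1 and 2 solve $O(T)$ planning problems, so the algorithm is efficient.

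**The exponential-time version.** Minimize the convex function $U$ over mixtures to within an additive $1$, and set $\bar U=U(\rho)$. The last two steps of the proof used only $U(\rho)\le\bar U$, so they still apply.

To bound the minimum, take the average of the $H$ mixtures that attain $C_1,\dots,C_H$. On $\mathcal B$ it satisfies $\tilde\mu+w/T\ge\mu$. Since $(\tilde d^\pi)^2\le2(d^\pi)^2+2\tau^2$, it has $U\le2HC+1$. ∎

### A.3 Proof of Lemma 4.4

Identify the outputs of $G$ with $\mathbb Z_N$. Define a gadget $G_1$ in which the policy first chooses a shift $g\in\mathbb Z_N$, which is kept in the state. Then $G$ is run, and $g$ is added to its output. We have $\chi(G_1)=\chi$, and a uniformly random shift makes the output uniform. Let $Z$ be the larger of $z$ and the number of states of $G_1$.

The gadget $G'$ runs $G_1$ successively $t$ times and remembers only the outputs. During run $i+1$, a state is a pair $(u,s)$, where $u\in\mathbb Z_N^i$ and $s$ is a state of $G_1$. This gives property 1.

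A deterministic policy of $G'$ is a choice of a deterministic policy $\pi_u$ of $G_1$ for each prefix $u$. If $p_i$ is the law of the first $i$ outputs, then

$$
\|p_{i+1}\|_2^2=\sum_u p_i(u)^2\,\|p^{\pi_u}\|_2^2\le\frac{\chi}{N}\|p_i\|_2^2 .
$$

Equality holds if every $\pi_u$ is a maximizer, so $\chi(G')=\chi^t$. To translate the output by $(g_1,\dots,g_t)$, play at each prefix $u\in\mathbb Z_N^i$ the policy $\pi_{u-(g_1,\dots,g_i)}$ with its shift increased by $g_{i+1}$. This proves property 2.

For property 3, consider a layer in run $i+1$. Let $m(s)$ be the largest probability of reaching $s$ in $G_1$. Use uniform shifts in the first $i$ runs. Then pick a state of the corresponding layer of $G_1$ uniformly, and maximize the probability of reaching it. This gives $\mu_h(u,s)\ge N^{-i}m(s)/Z$. Therefore

$$
\sum_{u,s}\frac{p_i(u)^2\,d^{\pi_u}(s)^2}{\mu_h(u,s)}\le ZN^i\sum_u p_i(u)^2\sum_s d^{\pi_u}(s)\le Z\chi^i\le Z\chi^t,
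$$

where the last step uses $\chi\ge1$. ∎

### A.4 Proof of Lemma 4.5

Let $n_0=R^2/(4\sigma^2)$. Let $Y$ be the transcript of the first $\lfloor n_0\rfloor$ episodes, or of all episodes if there are fewer, together with the algorithm's randomness.

The likelihood of $Y$ factors over the entries of $\xi$, so the entries are independent given $Y$. Let $b_{\omega y}$ be their conditional means. Each episode has KL divergence at most $\sigma^2$ from the corresponding episode with $\sigma=0$. Pinsker's inequality and the chain rule give

$$
\tfrac12\,\mathbb E\sum_{\omega,y}b_{\omega y}^2\le I(\xi;Y)\le n_0\sigma^2=R^2/4 .
$$

Draw $\xi'$ independently from the conditional law of $\xi$ given $Y$. Set $e=(\xi-\xi')/2$, and let $D$ be its support. Then

$$
\mathbb E|D|=\tfrac12\,\mathbb E\sum_{\omega,y}(1-b_{\omega y}^2)\ge R^2/4.
$$

Given $Y$ and $D$, the nonzero entries of $e$ are independent fair signs.

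For $g\in\mathbb Z_N^t$ and $y\in[R]$, define

$$
X_{gy}=\Big|\sum_\omega p(\omega-g)\,e_{\omega y}\Big|,\qquad v_{gy}=\sum_{\omega:(\omega,y)\in D}p(\omega-g)^2\le\|p\|_2^2 .
$$

Khintchine's inequality with the constant of Szarek (1976) gives

$$
\mathbb E[X_{gy}\mid Y,D]\ge\sqrt{v_{gy}/2}\ge \frac{v_{gy}}{\sqrt2\,\|p\|_2}.
$$

Also $\sum_{g,y}v_{gy}=|D|\,\|p\|_2^2$. The average $\bar X$ of the $R^2$ variables $X_{gy}$ thus satisfies $\mathbb E\bar X\ge\|p\|_2/(4\sqrt2)$ and $\mathbb E\bar X^2\le\|p\|_2^2$. By the Paley–Zygmund inequality, $\bar X\ge\|p\|_2/(8\sqrt2)$ with probability at least $1/128$.

On this event, choose $g$ with $\frac1R\sum_yX_{gy}\ge\bar X$. Take a policy with output distribution $p(\cdot-g)$. For each $y$, let it collect the reward at exactly one of $(y,+)$ and $(y,-)$, according to the sign of $\sum_\omega p(\omega-g)e_{\omega y}$. Its values in $M_\xi$ and $M_{\xi'}$ differ by

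$$
\frac\sigma R\sum_yX_{gy}\ge\frac{23\epsilon}{8\sqrt2}>2\epsilon .
$$

So on this event, $Y$ cannot contain an answer that is accurate for both MDPs. Since $(\xi,Y)$ and $(\xi',Y)$ have the same law, the failure probability is at least $1/256$. ∎

### A.5 Proof of Proposition 4.6

Let $G$ be an instance of $\mathrm{Gap}(a,b)$. We may assume it is large. Fix a small constant $\eta>0$, and apply Lemma 4.4 with the least $t$ for which $R=N^t\ge Z^{1/\eta}$. Then $R$ is polynomial in the size of $G$. For a large integer constant $B$, set

$$
\delta=10^{-3},\qquad\epsilon=R^{-B},\qquad\sigma=23\epsilon\lceil R^{(1-a)/2}\rceil,\qquad n_0=\frac{R^2}{4\sigma^2}=\Theta\!\left(\frac{R^{1+a}}{\epsilon^2}\right).
$$

Draw $\xi$ uniformly. Simulate the evaluator on $M_\xi$ for at most $n_0$ episodes, and record whether it has stopped. This takes polynomial time. For $M_\xi$ we may take $S=2ZR\le2R^{1+\eta}$, and its horizon satisfies $H\le tZ+1\le R^{2\eta}$.

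**Case $\chi(G)\le N^b$.** Use property 3 of Lemma 4.4 with a uniformly random action at step $h$. This gives $C_h\le2ZR^b$ for each layer of $G'$. In the added layer, the state probabilities of any two policies differ by a factor of at most $3$, so $C_H\le6$. Hence

$$
C\le R^{b+O(\eta)},\qquad \log(K/\delta)\le R^{1+O(\eta)}.
$$

The first term of (2) is at most $R^{1+b+c+O(\eta)}/\epsilon^2$, where the implied constant depends only on the evaluator. Choose $\eta$ so that this is $o(n_0)$. Then choose $B$ so that the second term of (2) is also $o(n_0)$. The evaluator now fails to stop with probability at most $10^{-3}$.

**Case $\chi(G)\ge N^a$.** Some output distribution of $G'$ has $\|p\|_2\ge R^{(a-1)/2}$, so Lemma 4.5 applies. The evaluator errs with probability at most $10^{-3}$ for every $\xi$. It therefore fails to stop with probability at least $1/256-10^{-3}>2\cdot10^{-3}$.

Independent repetitions distinguish the two cases with error $o(1)$. ∎

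### A.6 Proof of Lemma 4.7

Set $\alpha=\eta/3$ and $\theta=1/2-\eta/6$, and take any $\beta\in(2\alpha\theta,\alpha)$. Let $D=n^\alpha$ and $\ell=\lceil k^\beta/2\rceil$. Then $D^\theta/\ell=n^{-\Omega(1)}$.

**The gadget.** The walk starts at a uniformly random vertex and runs for $n$ rounds. Its final vertex is the output. In each round the policy selects at most $\ell$ neighbors of the current vertex. The walk moves to each selected neighbor with probability $1/\ell$. With the remaining probability it jumps to a uniformly random vertex.

To implement a round with two actions, scan the neighbors in order while keeping a counter $m$, initially $\ell$. One action skips the current neighbor. The other moves to it with probability $1/m$, and otherwise decreases $m$ and continues the scan. If the scan ends without a move, the walk jumps uniformly. A deterministic policy determines the set of selected neighbors, and each is reached by selection with probability exactly $1/\ell$. The gadget has polynomial size.

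**Dense case.** Repeatedly delete from the dense subgraph any vertex of degree below $k^\beta/2$. This leaves a nonempty set $U$ of at most $\sqrt n$ vertices that induces minimum degree at least $\ell$. Outside $U$, let the policy select nothing. Inside $U$, let it select $\ell$ neighbors in $U$. The walk ends in $U$ with probability at least $1-(1-1/n)^n\ge1/2$. Hence $\chi(G)\ge n/(4|U|)\ge\sqrt n/4$.

**Random case.** Let $\Lambda=\log^2n$. For a vertex set $X$, let $N(X)$ be its neighborhood, and let $X^+$ be the set of vertices with more than $\Lambda$ neighbors in $X$. We claim that, with probability $1-n^{-\omega(1)}$:

- (i) all degrees are at most $2D$;
- (ii) $|X^+|\le|X|/64$ whenever $|X|\le n/D$.

Statement (i) follows from a Chernoff bound.

If (ii) fails for $X$, then some set of $u=\lfloor|X|/64\rfloor+1$ vertices has at least $u\Lambda/2$ distinct edges to $X$. For fixed sets, this edge count is binomial with mean at most $u|X|D/n\le u$. The event has probability at most $(2e/\Lambda)^{u\Lambda/2}\le2^{-u\Lambda}$ for large $n$. For each $u$ there are at most $(n+1)^{65u}$ choices of the two sets. Summing over $u\ge1$ proves the claim.

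Assume (i) and (ii), fix a policy, and let $v_i$ be the vertex after round $i$. We show by induction on $i$ that

$$
\Pr[v_i\in X]\le\left(\frac{D|X|}{n}\right)^{\theta}\quad\text{for every }X. \tag{4}
$$

This is clear for $i=0$, and also whenever $|X|\ge n/D$. For smaller $X$,

$$
\begin{aligned}
\Pr[v_{i+1}\in X]&\le\frac{|X|}{n}+\frac{\Lambda}{\ell}\Pr[v_i\in N(X)]+\Pr[v_i\in X^+]\\
&\le\left(\frac{D|X|}{n}\right)^{\theta}\left(D^{-\theta}+\frac{\Lambda(2D)^\theta}{\ell}+64^{-\theta}\right).
\end{aligned}
$$

Since $\theta\ge1/3$, the last factor is at most $1/4+o(1)$. This proves (4).

By (4), the $j$-th largest output probability is at most $(Dj/n)^\theta/j$. For large $n$ we conclude that

$$
\chi(G)\le n\left(\frac Dn\right)^{2\theta}\sum_{j=1}^nj^{2\theta-2}\le n^{1-2\theta+\alpha}(1+\log n)\le n^\eta. \qquad∎
$$

### A.7 Proofs of Theorem 4.9 and Corollary 4.10

Part 1 of the theorem follows from Proposition 4.2 and Lemma 4.1.

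For part 2, suppose an efficient evaluator has exponent $c<1/2$. Choose $b>0$ with $c<1/2-2b$. Proposition 4.6 solves $\mathrm{Gap}(1/2-b,\,b)$. Combined with Lemma 4.7, this contradicts Assumption DvR.

For part 3, choose $b>0$ with $c<1/3-b$. Proposition 4.6 solves $\mathrm{Gap}(1/3,b)$. Combined with Lemma 4.8, this decides 3SAT in time $2^{O(n^{0.9}\log n)}$, contradicting Assumption SAT.

The reduction in A.5 uses only $A=2$, $\delta=10^{-3}$ and $H\le S^{2\eta}$, with $\eta$ as small as we wish. This proves the last sentence of the theorem.

For the corollary, note that A.5 uses the episode bound only in the case $\chi(G)\le N^b$. In that case Lemma 4.1 gives

$$
W^{1-\lambda}C^j\le R^{(1-\lambda)/2+(j+1)b+O(\eta)}.
$$

For small $b$ and $\eta$, this exponent is less than $a=1/2-b$, and the same argument applies. ∎

## Appendix B. A gadget from 3SAT: proof of Lemma 4.8

The notation in this appendix is local. By the standard linear-size reduction, we may assume that each clause has at most three literals and each variable occurs at most three times.

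Fix an integer $k\ge\max\{8,3/\eta\}$ and a prime $q\in[n^k,2n^k]$. Let $\mathbb F=\mathbb F_q$, and call the elements of $\mathbb F^2$ *points*. Put

$$
m=\lfloor n^{1/10}\rfloor,\qquad I=[m]^2\subset\mathbb F^2,\qquad\Gamma=26mq.
$$

We repeatedly use that a nonzero polynomial of total degree $d$ vanishes at no more than $dq$ points.

### B.1 Encoding the formula

Split the clauses evenly into groups indexed by $I$. Assign each variable to an independent uniformly random group, also indexed by $I$. Cell $(i,j)$ consists of the occurrences of variables from group $j$ in clauses from group $i$. By a Chernoff bound, with probability $1-o(1)$ every cell has at most $m^2r$ occurrences, for a suitable $r=O(n/m^6)$. We assume this from now on.

Values for all occurrences can be stored in an array $w:I^3\to\mathbb F^r$, with cell $(i,j)$ stored in $w(i,j,\cdot)$. The formula is satisfiable if and only if some array satisfies

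$$
\phi_i\big(w(i,\cdot,\cdot)\big)=0\quad\text{and}\quad\psi_i\big(w(\cdot,i,\cdot)\big)=0\qquad\text{for all }i\in I, \tag{5}
$$

where $\phi_i$ and $\psi_i$ are defined as follows.

- For each clause of group $i$, the map $\phi_i$ has one component: the product of $1-\text{literal}$ over the clause.
- For each occurrence of a variable of group $i$, the map $\psi_i$ has one component. For the first occurrence, with value $z$, it is $z^2-z$. For a later occurrence, it is the difference from the first.

After padding with zeros, both are polynomial maps of degree at most $3$ from $(\mathbb F^r)^{I^2}$ to itself. Interpolate their coefficients to define $\phi_x$ and $\psi_x$ for all points $x$, with degree below $m$ in each coordinate of $x$.

Let $\mathcal Q$ be the space of polynomial maps $P=(w,u,v):(\mathbb F^2)^3\to(\mathbb F^r)^3$ with degree below $4m$ in each of the six coordinates. Call $P$ *valid at $x$* if the following hold, with the dots ranging over $I$:

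$$
u(x,\cdot,\cdot)=\phi_x\big(w(x,\cdot,\cdot)\big),\qquad v(x,\cdot,\cdot)=\psi_x\big(w(\cdot,x,\cdot)\big),\qquad u(\cdot,x,\cdot)=v(\cdot,x,\cdot)=0. \tag{6}
$$

**Lemma B.1.** If the formula is satisfiable, some $P\in\mathcal Q$ is valid at every point. Otherwise, every $P\in\mathcal Q$ is valid at no more than $\Gamma$ points.

*Proof.* Given a solution of (5), extend it to a polynomial $w$ with individual degrees below $m$. Define $u$ and $v$ by the first two equations of (6), interpolating in the last two arguments. Their individual degrees are below $4m$. By (5), they vanish whenever their first argument lies in $I$. This gives the remaining equations.

Conversely, suppose $P$ is valid at more than $\Gamma$ points. The equations (6) are polynomial in $x$, with individual degrees below $13m$. They therefore hold at every $x$, and in particular on $I$. The last equations give $u=v=0$ on $I^3$, and the first two then give (5). ∎

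### B.2 Labels and consistency

For a set $Y$ of points, let $Y^*\subset(\mathbb F^2)^3$ be the set of triples with at least one entry in $Y$. Validity at $x$ depends only on the restriction of $P$ to $\{x\}^*$.

A *label on $Y$* is the restriction to $Y^*$ of some $P\in\mathcal Q$ that is valid at every point of $Y$. A *point label over $x$* is a label on $\{x\}$. Two point labels are *consistent* if they agree wherever both are defined. In particular, each is consistent with itself. A *clique* is a set of pairwise consistent point labels. Distinct members of a clique lie over distinct points.

**Lemma B.2.** Suppose the formula is unsatisfiable.

1. Every clique has at most $\Gamma$ members.
2. If two point labels are inconsistent, the point labels consistent with both lie over at most $\Gamma$ points.

*Proof.* In this proof the dots range over all of $\mathbb F^2$.

For part 1, suppose a clique lies over a set $Y$ with $|Y|>\Gamma$. Let $P_x\in\mathcal Q$ represent its member over $x$. No nonzero bivariate polynomial with individual degrees below $4m$ vanishes on $Y$. So there is $Y_0\subset Y$ on which such polynomials can be uniquely interpolated.

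Define $P\in\mathcal Q$ by requiring $P(x,\cdot,\cdot)=P_x(x,\cdot,\cdot)$ for all $x\in Y_0$. For $y\in Y$ and $x\in Y_0$, consistency gives $P(x,y,\cdot)=P_y(x,y,\cdot)$. Uniqueness of interpolation yields $P(\cdot,y,\cdot)=P_y(\cdot,y,\cdot)$. In the same way, $P(\cdot,\cdot,y)=P_y(\cdot,\cdot,y)$.

Now take $x\in Y$. For each $y\in Y_0$ we have $P(x,y,\cdot)=P_y(x,y,\cdot)=P_x(x,y,\cdot)$. Hence $P(x,\cdot,\cdot)=P_x(x,\cdot,\cdot)$. Thus $P$ extends every member of the clique and is valid on all of $Y$. This contradicts Lemma B.1.

For part 2, let $P$ and $P'$ represent inconsistent labels over $x$ and $y$. They differ at some triple in $\{x\}^*\cap\{y\}^*$. At most two of its entries are needed for membership in this intersection. Replace a remaining entry by a variable point $z$. Some component of $P-P'$ becomes a nonzero polynomial in $z$, of total degree below $8m$. It vanishes at every $z$ over which some label is consistent with both. ∎

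A *curve* is the graph of a polynomial $f:\mathbb F\to\mathbb F$ of degree below $s=k^2$. Any $j\le s$ distinct points lie on a uniformly random curve with probability at most $q^{-j}$.

**Lemma B.3.** Suppose the formula is unsatisfiable, and let $\mathcal T$ be any set of at most $q^3$ point labels. Let $t(Y)$ be the size of the largest clique in $\mathcal T$ that lies over points of the curve $Y$. For a uniformly random curve, $\mathbb E\,t(Y)=O(q^{7/k})$, with a constant depending only on $k$.

*Proof.* For $E\subset\mathcal T$, let $\mathcal N(E)$ be the set of members of $\mathcal T$ that are consistent with all of $E$. Define two families of sets of points.

- $\mathcal F_1$ contains the set of points under $\mathcal N(E)$, for each $E$ of size $k$ such that $\mathcal N(E)$ is a clique.
- $\mathcal F_2$ contains the set of points under $\mathcal N(E)$, for each inconsistent pair $E$.

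Then $|\mathcal F_1|\le q^{3k}$ and $|\mathcal F_2|\le q^6$. By Lemma B.2, every set in either family has at most $\Gamma$ points.

Let $X_1$ count the $s$-subsets of $Y$ contained in a member of $\mathcal F_1$. Let $X_2$ count the $k$-subsets of $Y$ contained in a member of $\mathcal F_2$. Then

$$
\mathbb EX_1\le q^{3k}(26m)^s,\qquad\mathbb EX_2\le q^6(26m)^k .
$$

Let $\mathcal Z\subset\mathcal T$ be a clique over $Y$ of size $t=t(Y)$, and suppose $t\ge s$. There are two cases.

- For some $k$-subset $E\subset\mathcal Z$, the set $\mathcal N(E)$ is a clique. Since $\mathcal Z\subset\mathcal N(E)$, we get $X_1\ge\binom ts$.
- For every $k$-subset $E\subset\mathcal Z$, the set $\mathcal N(E)$ contains an inconsistent pair $E'$. Then $E\subset\mathcal N(E')$, and we get $X_2\ge\binom tk$.

Since $\binom tj\ge(t/j)^j$, we always have $t\le s+sX_1^{1/s}+kX_2^{1/k}$. Jensen's inequality and $m\le q^{1/k}$ give

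$$
\mathbb E\,t\le s+26m\big(s\,q^{3/k}+k\,q^{6/k}\big)=O(q^{7/k}). \qquad∎
$$

### B.3 The gadget

Restricting one argument of $P\in\mathcal Q$ to a curve gives a polynomial of degree below $4ms$ in the curve parameter, and below $4m$ in the four other coordinates. The number of labels on a curve is therefore at most

$$
B=q^{9rs(4m)^5}=2^{O(n^{0.9}\log n)}.
$$

They can be listed in time $\mathrm{poly}(B)$, by enumerating the image of the linear restriction map and checking validity. The same holds for point labels. If some curve has no label, the formula is unsatisfiable by Lemma B.1, and we return a gadget whose output is always uniform.

Otherwise, give each point label $\lambda$ an independent uniformly random hash $g(\lambda)\in\mathbb F$. The gadget proceeds as follows.

1. A uniformly random curve $Y$ is drawn.
2. The policy chooses a label on $Y$. This induces a clique $\{\lambda_x:x\in Y\}$.
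3. A uniformly random point $x\in Y$ is drawn, and the output is $(x,g(\lambda_x))$.

There are $N=q^3$ outputs, and the gadget has size $\mathrm{poly}(B)$. Under every policy, $x$ is uniform on $\mathbb F^2$.

**Satisfiable case.** Label every curve using one $P$ that is valid everywhere. The output then takes only $q^2$ values, so $\chi(G)\ge q=N^{1/3}$.

**Unsatisfiable case.** Fix a deterministic policy with output distribution $p$. Let $a(x)$ be the most likely hash given $x$. Say that a point label over $x$ *matches* if its hash is $a(x)$. Then

$$
N\|p\|_2^2\le q\sum_x p(x,a(x))=\mathbb E_Y\,\#\{x\in Y:\lambda_x\text{ matches}\}. \tag{7}
$$

Let $L=\lceil\log_2(q^{s+1}B)\rceil+2$, so that $L=O(n)=O(q^{1/k})$. Build a set $\mathcal T$ greedily, starting from the empty set. While the chosen label of some curve induces at least $L$ matching point labels outside $\mathcal T$, add all $q$ of its point labels to $\mathcal T$.

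We claim that, with probability at least $1-2^{-q^2}$ over the hashes, this process takes fewer than $q^2$ rounds for every policy. Fix a table $a:\mathbb F^2\to\mathbb F$ and a sequence of $q^2$ labeled curves. The sets of newly added point labels are disjoint, and each has size at most $q$. The probability that each contains at least $L$ matches is at most

$$
\left(\binom qLq^{-L}\right)^{q^2}\le(L!)^{-q^2}\le2^{-(L-1)q^2}.
$$

There are $q^{q^2}$ tables and at most $(q^sB)^{q^2}$ sequences. Since $2^{L-1}\ge2q^{s+1}B$, a union bound proves the claim.

When the process ends, $|\mathcal T|\le q^3$. On each curve $Y$, fewer than $L$ matches lie outside $\mathcal T$. The matches inside $\mathcal T$ form a clique, so there are at most $t(Y)$ of them. By (7) and Lemma B.3, for large $n$,

$$
\chi(G)\le L+O(q^{7/k})\le q^{9/k}=N^{3/k}\le N^\eta. \qquad∎
$$

## Appendix C. Proof of Proposition 5.1

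Construct $G'$ as in A.5, so that $Z\le R^\eta$. Regard it as an MDP with two actions available at each output. Let $p$ attain $\chi(G')$, and suppose a design $\mu$ gives total mass $m$ to the output layer of $G'$. Average its objective over all translates of $p$ and over the two constant choices of final action. By Cauchy–Schwarz, the maximum over policies is at least

$$
\frac{\|p\|_2^2}{2R}\sum_{\omega,a}\frac1{\mu(\omega,a)}\ge\frac{2\chi(G')}{m}. \tag{8}
$$

**Part 1.** If $\chi(G)\ge N^a$, then (8) with $m=1$ gives $C\ge R^a$. If $\chi(G)\le N^b$, then Lemma 4.4 gives $C\le R^{b+O(\eta)}$. Since $S\le R^{1+\eta}$, an $S^c$-approximation with $c<a-b$ solves $\mathrm{Gap}(a,b)$ once $\eta$ is small. Lemmas 4.7 and 4.8 complete the proof.

**Part 2.** Given a graph, apply Lemma 4.7 and then build $G'$. In the dense case, $\chi(G')\ge R^{1/2-\eta}$. In the random case, $\chi(G')\le R^\eta$ with probability $1-n^{-\omega(1)}$. By padding, we may assume that $R$ and the number of layers do not depend on the graph.

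Let $J=\lfloor R^{1/2-2\eta}\rfloor$. Build $J-1$ further gadgets in the same way from independent samples of $G(n,n^{\alpha-1})$. With probability $1-o(1)$, all of them have concentration at most $R^\eta$. Insert the input gadget among them at a uniformly random position. Form an MDP in which the policy first chooses one of the $J$ gadgets and then runs it. This MDP has $S\le R^{3/2}$.

Run the supposed algorithm on the output layer $h$. Let $m$ be the mass that its design gives to the input gadget, and let $\chi'$ be the concentration of that gadget.

In the dense case, consider the design that gives mass $1/2$ to the input gadget and splits the rest evenly. Within each gadget, let it be uniform over outputs and actions, which random shifts achieve. This shows that

$$
C_h\le\max\{4\chi',\,4JR^\eta\}=4\chi'.
$$

By (8), any $S^c$-approximate design has $m\ge1/(2S^c)$.

In the random case the $J$ gadgets are exchangeable, so $\mathbb E\,m=1/J$. Markov's inequality gives

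$$
\Pr\big[m\ge1/(2S^c)\big]\le 2R^{3c/2}/J.
$$

For $c<1/3$ and small $\eta$, this is $o(1)$. Testing whether $m\ge1/(2S^c)$, with independent repetitions, therefore contradicts Assumption DvR. ∎
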